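\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{demo}{\par\noindent{\em Proof}.\/}{\hfill$\Box$\par\medskip}
\newenvironment{rmk}{\refstepcounter{prop}\medskip\par\noindent
\textbf{Remark \theprop\ }}{\medskip\par}
\newcommand{\step}[1]{\smallskip\par\noindent\textsc{Step #1:}}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\underline{b}}

\title{Flights and Pauses in the Stochastic Goodwill Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We ask how many times advertising should be switched on before the launch of
a product. Goodwill follows the Nerlove-Arrow dynamics with noise
proportional to advertising, the cost is linear, and the reward is convex,
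for instance quadratic. We show that the optimal policy is given by a moving
threshold and that there is a positive and finite critical horizon. Up to
this horizon at most one flight of advertising is used. Beyond it, a firm
that advertises at all pauses, with positive probability, on a Cantor set of
positive measure. The optimal campaign is unique in law, but it then cannot
be realized in any Brownian filtration, and the best campaign with $N$
flights loses an amount of exact order $N^{-2}$.
\bigskip\par
\noindent{\it Key Words:} optimal advertising, pulsing, free boundary,
sticky diffusion, Brownian filtration, switching costs.
\end{abstract}

\section{Introduction}
A firm that prepares the launch of a product often buys advertising in
\emph{flights}, that is, in periods of activity separated by pauses. We ask
how many flights are optimal when the effect of advertising is uncertain, and
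how much is lost by using fewer.

In the model of Nerlove and Arrow \cite{NA}, goodwill $x_t$ grows with the
advertising rate $u_t$ and decays at a rate $\rho>0$. Marinelli \cite{M}
studied the noisy version
\begin{equation}\label{eq:M}
dx_t=(-\rho x_t+u_t)\,dt+(\sigma_0+\sigma_1|x_t|+\sigma_2u_t)\,dw_t,
\end{equation}
weighing a reward $\varphi(x_T)$ at the launch time $T$ against the
discounted cost of advertising. He constructed nearly optimal strategies for
general data, including the degenerate case $\sigma_0=0$, and solved two
special cases with a fixed launch time. If reward and cost are linear and
$0\le u_t\le m$, there is at most one flight, which starts at a deterministic
time $t_*$ and lasts until the launch. If the reward is the convex function
$\gamma_0x^2$ and the cost is quadratic, advertising never stops. Here we
combine the reward of the second case with the cost of the first, and we keep
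only the noise carried by the control, so that $\sigma_0=\sigma_1=0<\sigma_2$.

The answer resembles neither case. The firm advertises at full rate exactly
when goodwill exceeds a continuous moving threshold. There is a critical
horizon $T_*\in(0,\infty)$ up to which this rule produces at most one flight.
On every longer horizon, unless goodwill is so low that the firm never
advertises, three things happen. With positive probability there are
infinitely many flights, separated by a Cantor set of pauses of positive
length. No optimal strategy is adapted to $w$, or to any family of Brownian
motions, although an optimal strategy exists on a suitable probability space.
Finally, the loss caused by allowing only $N$ flights lies between two
positive multiples of $N^{-2}$. An arbitrarily small quadratic perturbation of
a linear reward is enough to produce all three effects.

The reason is that decay and discounting favor late advertising, so that
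far from the launch the threshold falls faster than goodwill decays. When it
reaches the goodwill of a waiting firm, advertising starts. This also starts
the noise, which at once brings goodwill back to the threshold. Close to the
launch, on the other hand, the option to abandon an unlucky campaign loses its
value so quickly that a firm which has stopped never resumes.

Related work on the goodwill problem treats delays (Gozzi, Marinelli and
Savin \cite{GMS}), singular controls (Jack, Johnson and Zervos \cite{JJZ}, Lon
and Zervos \cite{LZ}), and optimal feedbacks under uniformly nondegenerate
noise (de Feo \cite{dF}). In deterministic models, chattering and pulsing are
usually derived from an S-shaped response to advertising or from fixed costs:
see Sasieni \cite{S}, Feinberg \cite{F}, and Hahn and Hyun \cite{HH}. In our
model both the response and the cost are linear.

Our closed-loop equation is a moving-boundary version of the equation of
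sticky Brownian motion. The latter has no strong solution (Chitashvili
\cite{Ch}; see also Karatzas, Shiryaev and Shkolnikov \cite{KSS}), and Warren
\cite{W} proved that it cannot be solved in a Brownian filtration. The closest
precedent in control is the quickest detection problem of Dalang and Shiryaev
\cite{DS}, which has an optimal strategy in the weak formulation but none in
the strong one. Sticky optimal states also appear in the contracts of Zhu
\cite{Z}. These problems are stationary and their thresholds are constant.
Other obstructions to strong optimal feedbacks are given by Wang and Zhang
\cite{WZ} and by Cox and Robinson \cite{CR}. In our problem the threshold is a
parabolic free boundary that is neither explicit nor monotone, and whether
goodwill sticks to it depends on its shape and regularity, which have to be
established. We know of no earlier matching bounds for the price of finitely
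many switches at a sticky optimum. For a cost $\kappa$ per flight our bounds
give a loss of exact order $\kappa^{2/3}$. The general estimate of Barles and
Jakobsen \cite{BJ} for degenerate Bellman equations with bounded Lipschitz
data is $O(\kappa^{1/3})$, and the scaling we find agrees with Dixit's
cube-root law for hysteresis under nondegenerate noise \cite{D}.

Section \ref{sec:model} constructs the threshold and the optimal campaign.
Section \ref{sec:crit} establishes the critical horizon and describes the
pauses. Nonexistence in Brownian filtrations is proved in section
\ref{sec:brown}, and the bounds for $N$ flights in section \ref{sec:N}. The
last section lists some questions left open.

\section{Convex reward and linear cost}\label{sec:model}
Fix $\rho,\sigma,m>0$, a discount rate $c\ge0$, and a starting time $s<T$,
which may be negative. A \emph{basis} is a filtered probability space
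satisfying the usual conditions, together with a real Brownian motion
$(w_t)_{s\le t\le T}$ of its filtration. A \emph{strategy} is a progressively
measurable process $u$ with values in $[0,m]$. Goodwill starts from a given
$x_s\in\R$ and follows (\ref{eq:M}) with $\sigma_0=\sigma_1=0$ and
$\sigma_2=\sigma$. The firm maximizes
$$
J(u)=\E\Big[\varphi(x_T)-\int_s^Te^{c(T-t)}u_t\,dt\Big].
$$
We assume throughout that $\varphi$ is smooth, that each of its derivatives of
order at least two is bounded, and that for some $\gamma>0$
\begin{equation}\label{eq:H}
\varphi''\ge\gamma,\qquad \varphi''+\tfrac12\sigma^2m\,\varphi'''\ge\gamma .
\end{equation}
Every strictly convex quadratic polynomial qualifies.

It is convenient to use as state $y_t=e^{-\rho(T-t)}x_t$, the goodwill that
would remain at the launch without further advertising. Put $\alpha_t=u_t/m$
and
$$
g(t)=me^{-\rho(T-t)},\qquad k(t)=\tfrac12\sigma^2g(t),\qquad
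p(t)=e^{(\rho+c)(T-t)} .
$$
Writing $y$ for the initial value $y_s$, we have
$$
dy_t=\alpha_tg(t)(dt+\sigma\,dw_t),\qquad
J(u)=\E\Big[\varphi(y_T)-\int_s^T\alpha_t\,gp\,dt\Big].
$$
All moments of $\sup_t|y_t|$ are bounded uniformly in $u$. The letter $C$
denotes positive constants that may depend on the data and on $s$, and may
change from line to line.

The Bellman equation is $\partial_tV+g(V_y+kV_{yy}-p)^+=0$. Equations of this
type on bounded domains are studied by Akagi and Kimura \cite{AK}. Since we
need information on the free boundary, we construct the solution directly. As
is customary for free boundaries, regularity will come from monotonicity in a
cone of directions.

\begin{prop}\label{prop:pde}
There exist $V\in C^1([s,T]\times\R)$, a continuous function $b$ on $[s,T]$,
and $K>0$ with the following properties. Each $V_y(t,\cdot)$ is locally
Lipschitz, and its derivative has a right-continuous version $V_{yy}$. With
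$\Psi=V_y+kV_{yy}-p$ and $Q=\Psi^+$:
\begin{itemize}
\item[(i)] $\partial_tV=-gQ$, $V(T,\cdot)=\varphi$, $V_{yy}\ge\gamma$, and
$|V_y|+V_{yy}+Q\le C(1+|y|)$.
\item[(ii)] $Q(t,\cdot)$ is locally Lipschitz, $0\le Q_y\le C(1+|y|)$, and
$Q(t',y)\le Q(t,y+K(t'-t))$ for $t\le t'$.
\item[(iii)] If $z=y-b(t)$, then $\Psi\le z/C$ for $z<0$, $\Psi=0$ for $z=0$,
and $\Psi\ge(z\wedge1)^2/C$ for $z>0$.
\item[(iv)] $b(t)+Kt$ is nondecreasing.
\end{itemize}
\end{prop}
\begin{demo}
We first replace the derivatives in $y$ by differences, then derive estimates
that are uniform in the mesh, and finally pass to the limit. A dot stands for
$-\partial_t$, so that $\dot g=-\rho g$, $\dot k=-\rho k$ and
$\dot p=(\rho+c)p$.

\step1 For $0<h\le1\wedge2k(s)$ let
$$
Df=\frac{f(\cdot+h)-f(\cdot-h)}{2h},\qquad
\Delta f=\frac{f(\cdot+h)-2f+f(\cdot-h)}{h^2},
$$
and $L=g(D+k\Delta)$. The coefficients of $f(\cdot\pm h)$ in $Lf$ are
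nonnegative. The function $\beta(r)=\frac12(r+\sqrt{r^2+h^2})$ is convex, with
$0<\beta'<1$ and $0\le\beta(r)-r^+\le h$. Consider the problem
$$
\dot v=gq,\qquad q=\beta(\psi),\qquad \psi=Dv+k\Delta v-p,\qquad
v(T,\cdot)=\varphi .
$$
For the unknown $v-\varphi$ this is a Lipschitz differential equation in the
space of continuous functions with norm $\sup_y|f(y)|/(1+|y|)$. By Gronwall's
lemma and induction on the order, each $y$-derivative of positive order of its
Picard iterates is bounded uniformly along the iteration. The solution is
therefore smooth, and its derivatives have polynomial growth.

We shall use the following positivity principle. Let $f$ be smooth with
polynomial growth and $f(T,\cdot)\ge0$, and suppose that
$$
\dot f\ge e_-f(\cdot-h)+e_0f+e_+f(\cdot+h)
$$
with bounded coefficients and $e_\pm\ge0$. Then $f\ge0$. To see this, multiply
$f$ by an exponential in time to make $e_0\ge0$, and apply Gronwall's lemma to
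$\sup_yf^-(t,y)/(1+|y|)^n$ with $n$ large.

\step2 Differentiating the equation twice gives
$\dot v_{yy}\ge\beta'(\psi)Lv_{yy}$, so $v_{yy}\ge\gamma$ by the positivity
principle. Writing $\Delta v$ and $Dv_y$ as averages of $v_{yy}$, we get
$\gamma\le\Delta v\le2Dv_y$ and $Dv_y\ge\gamma$. Moreover
\begin{equation}\label{eq:psi}
\dot\psi=Lq-\rho k\Delta v-(\rho+c)p=Lq-\rho\psi+\rho Dv-(2\rho+c)p .
\end{equation}
Let $Mf=\dot f-L(\beta'(\psi)f)$. Differentiate the second expression in
(\ref{eq:psi}), use $\dot L=-2\rho L+\rho gD$, and eliminate $Lq$ with the
first expression. This gives
\begin{align*}
M\psi_y&=-\rho\psi_y+\rho Dv_y,\\
M\dot\psi&=-3\rho\dot\psi+2\rho gDq-2\rho^2k\Delta v-(4\rho+c)(\rho+c)p .
\end{align*}
By (\ref{eq:H}), $\psi_y(T,\cdot)\ge\gamma/2$ for small $h$. Hence
$\psi_y\ge0$ everywhere, and also $Dq\ge0$. For $f=\dot\psi+K\psi_y$ it follows
that
$$
Mf+3\rho f\ge\rho(K-4\rho k)\gamma-(4\rho+c)(\rho+c)p\ge0
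$$
if $K$ is large. At time $T$ the convexity of $\beta$ gives
$Lq\ge\beta'(\psi)L\psi\ge-C$, so that $f(T,\cdot)\ge K\gamma/2-C$. Thus, for
some $K$ independent of $h$,
\begin{equation}\label{eq:cone}
\psi_y\ge0,\qquad \dot\psi+K\psi_y\ge0,\qquad Lq+K\psi_y\ge\rho .
\end{equation}
The last inequality follows from the second, from (\ref{eq:psi}), and from
$p\ge1$.

By (\ref{eq:psi}) we also have $\dot q\le\beta'(\psi)Lq$. Comparison with
$Ce^{C(T-t)}\sqrt{1+y^2}$ yields $q\le C(1+|y|)$. Hence $|v|\le C(1+y^2)$, and
$|v_y|\le C(1+|y|)$ by convexity. Since $Dv-p\le\psi\le q$, we obtain
$|\psi|\le C(1+|y|)$. Finally, for a nonnegative test function $\chi$,
$$
\int|\dot\psi|\chi\,dy\le\int(\dot\psi+2K\psi_y)\chi\,dy
\le\int(Lq+2K\psi_y)\chi\,dy .
$$
Moving $L$ and $\partial_y$ onto $\chi$ shows that the right side is bounded
uniformly in $t$ and $h$.

\step3 By the theorems of Helly and Arzel\`a-Ascoli there is a sequence
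$h\to0$ along which $v\to V$ locally uniformly and $\psi\to\Psi$ in
$C([s,T];L^1_{loc})$. Each $\Psi(t,\cdot)$ is nondecreasing, and we take it
right-continuous. For each $t$ the identity $\Psi=V_y+kV_{yy}-p$ holds in the
sense of distributions. This gives the stated regularity of $V_y(t,\cdot)$ and
the bounds in (i).

Fix $t$. By (\ref{eq:cone}), the distribution
$$
H=gkQ_y+gQ+K\Psi
$$
satisfies $H_y\ge\rho$. It is thus an increasing function, so $Q(t,\cdot)$ is
locally Lipschitz. Moreover $H(y)\le\int_y^{y+1}H\le C(1+|y|)$, which bounds
$Q_y$. The remaining inequality in (ii) is the integrated form of
$\dot\psi+K\psi_y\ge0$. Being continuous in $t$ with values in $L^1_{loc}$ and
locally equi-Lipschitz in $y$, $Q$ is jointly continuous. Therefore
\begin{equation}\label{eq:int}
V(t,y)=\varphi(y)+\int_t^Tg(r)Q(r,y)\,dr .
\end{equation}
Together with (ii), this implies
\begin{equation}\label{eq:lip}
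|V_y(t,y)-V_y(t',y)|\le C(1+|y|)|t-t'|,
\end{equation}
so $V\in C^1$ and (i) holds.

As $y\to+\infty$ we have $\Psi\ge V_y-p\to+\infty$. For $y\le-1$ the mean of
$\Psi$ over $[2y,y]$ is at most $V_y(t,y)+C$, which tends to $-\infty$ with
$y$. Hence $b(t)=\max\{y:Q(t,y)=0\}$ is well defined, and $\Psi(t,b(t))=0$ by
right continuity. For $z<0$ we have $H=K\Psi\le0$, whence $\Psi\le\rho z/K$.
For $z>0$ we have $H=gkQ_y+(g+K)Q\ge0$, whence $H\ge\rho z$. Integrating and
using the monotonicity of $Q$, we get $(gk+(g+K)z)Q\ge\rho z^2/2$. This proves
(iii). The strict change of sign at $b(t)$ and the continuity of
$t\mapsto\Psi(t,\cdot)$ in $L^1_{loc}$ force $b$ to be continuous. Lastly, (iv)
follows from (ii).
\end{demo}

For any strategy let $z_t=y_t-b(t)$. By (iv), $b$ has finite variation, so $z$
is a continuous semimartingale. Mollify $V$ in $y$ by a smooth average over
$[y,y+\eps]$, apply It\^o's formula, and let $\eps\to0$. Since $V_{yy}$ is
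right-continuous, all the derivatives involved converge at every point. For
every stopping time $\tau\in[s,T]$ we obtain
\begin{equation}\label{eq:loss}
\E\Big[V(\tau,y_\tau)-\int_s^\tau\alpha_t\,gp\,dt\Big]
=V(s,y)-\E\int_s^\tau\lambda_t\,dt,
\end{equation}
where the rate of loss is
\begin{align}
\lambda_t&=g\big[(1-\alpha_t)\Psi^++\alpha_t\Psi^-
+\alpha_t(1-\alpha_t)kV_{yy}\big](t,y_t)\nonumber\\
&\ge C^{-1}\big[(1-\alpha_t)(z_t^+\wedge1)^2+\alpha_tz_t^-
+\alpha_t(1-\alpha_t)\big].\label{eq:lam}
\end{align}

The \emph{burst} on an interval $[t',t'']$ is the following rule: advertise at
rate $m$ from $t'$ until the first time $r\ge t'$ at which $z_r\le0$, or until
$t''$ if that comes first, and do not advertise during the rest of the
interval. Before $r$ we have $\lambda_t=0$. After $r$, Proposition
\ref{prop:pde}(ii) gives $Q(t,y_r)\le Q(r,b(r)+K(t-r))$. Therefore
\begin{equation}\label{eq:burst}
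\lambda_t\le C(t''-t')\quad\mbox{on }[t',t''] .
\end{equation}

\begin{thm}\label{thm:opt}
(i) On every basis $\sup_uJ(u)=V(s,y)$, and $u$ is optimal if and only if
\begin{equation}\label{eq:fb}
u_t=m\ind{y_t>b(t)}\qquad dt\otimes d\P\mbox{-a.e.}
\end{equation}
(ii) Some basis carries an optimal strategy, and all optimal strategies give
the same law to the process $(y_t)$. If $u^n$ are strategies on arbitrary
bases with $J(u^n)\to V(s,y)$, the laws of their states converge weakly to
this law.
\end{thm}
\begin{demo}
The three steps below are a verification, a compactness argument of the usual
kind \cite{ENJ}, and a comparison in convex order in the spirit of Hajek
\cite{Ha}.

\step1 By (\ref{eq:loss}), $J(u)\le V(s,y)$. By (\ref{eq:burst}), consecutive
bursts on a grid of mesh $\eta$ lose at most $C\eta$. Hence $V(s,y)$ is the
supremum, and $u$ is optimal exactly when $\lambda=0$ a.e. The occupation times
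formula gives $\int\ind{z_t=0}\,d\langle z\rangle_t=0$, so every strategy
vanishes a.e.\ on $\{z=0\}$. In view of (\ref{eq:lam}) and of the sign of
$\Psi$, the condition $\lambda=0$ is then equivalent to (\ref{eq:fb}).

\step2 Let $J(u^n)\to V(s,y)$ and $I^n=\int_s^\cdot\alpha^n_t\,dt$. The triples
$(y^n,w^n,I^n)$ are tight. Let $(y,w,I)$ be a limit in law, with the usual
augmentation of its natural filtration. Then $w$ is a Brownian motion of this
filtration, and $dI=\alpha\,dt$ with $\alpha$ progressive and $[0,1]$-valued.
Let $X_t=y_t-y_s-\int_s^tg\,dI$. By the uniform moment bounds, the processes
$$
X,\qquad Xw-\sigma\int g\,dI,\qquad X^2-\sigma^2\int g^2\,dI
$$
are martingales. For the third we use that
$\E\int\alpha^n(1-\alpha^n)\,dt\to0$, by (\ref{eq:lam}).

The functional $\int z^-dI+\int(z^+\wedge1)^2(dt-dI)$ is nonnegative and
continuous on the paths considered. By (\ref{eq:lam}) it vanishes in the
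limit. As $d\langle z\rangle=\sigma^2g^2\alpha\,dt$, we also have $\alpha=0$
a.e.\ on $\{z=0\}$. Thus $\alpha=\ind{z>0}=\alpha^2$ a.e., and
$X-\sigma\int g\alpha\,dw$ has zero quadratic variation. So $(y_t)$ is the
state of the strategy $m\alpha$, which satisfies (\ref{eq:fb}). It remains to
prove uniqueness in law, which then gives convergence of the whole sequence.

\step3 Let $u$ be optimal, and let $\tilde\P$ have density
$\exp(-\sigma^{-1}\int\alpha\,dw-\frac12\sigma^{-2}\int\alpha\,dt)$. Under
$\tilde\P$ the state is a martingale with $d\langle y\rangle=2gk\alpha\,dt$.
The density is a fixed functional of its path, because $\alpha=\ind{z>0}$ and
$\sigma\alpha\,dw=dy/g-\alpha\,dt$. It suffices to identify the law under
$\tilde\P$.

Fix $t'\le T$ and a smooth convex $f$ with $|f'|\le1$ and bounded higher
derivatives. Since $b$ is continuous, for each $\eps>0$ there is a smooth
$\chi$ with bounded derivatives such that
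$\ind{y>b(t)}\le\chi(t,y)\le\ind{y+\eps>b(t)}$. Let $U(t,y)=\E f(Y_{t'})$,
where $dY_r=\sigma g\chi(r,Y_r)\,dw_r$ and $Y_t=y$. Then $U$ is smooth and
$\partial_tU+gk\chi^2U_{yy}=0$. The derivative of the flow is a positive
martingale with mean one, so $|U_y|\le1$. Differentiating the equation twice
and applying the Feynman-Kac formula shows that $U_{yy}\ge0$.

By It\^o's formula, $U(t,y_t)$ is a supermartingale and $U(t,y_t-\eps)$ is a
submartingale under $\tilde\P$. Hence
$$
U(t,y_t)-2\eps\le\tilde\E[f(y_{t'})\,|\,\mathcal F_t]\le U(t,y_t),
\qquad t\le t'.
$$
Letting $\eps\to0$ along a sequence, we see that the conditional expectation
is a Borel function of $y_t$ that depends neither on the basis nor on the
strategy. The linear span of the functions $f$ contains $C_c^\infty(\R)$. The
finite-dimensional distributions are therefore determined by induction.
\end{demo}

Since $V$ is the value function, $V$ and $b$ do not depend on $s$. They are
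defined for all $t\le T$, and depend on time only through $T-t$.

\section{The critical horizon}\label{sec:crit}
The state $y_t$ is frozen during a pause, so advertising can resume only if
the threshold falls. This leads us to define
$$
T_*=\sup\{\delta\ge0:\ b\mbox{ is nondecreasing on }[T-\delta,T]\},\qquad
\bmin(t)=\min_{[t,T]}b .
$$
By (\ref{eq:int}), $V(s,y)>\varphi(y)$ if and only if $y>\bmin(s)$.

\begin{prop}\label{prop:crit}
There is a constant $R$, depending only on $\rho$, $\sigma$ and $m$, such that
\begin{equation}\label{eq:loc}
|\varphi'(b(t))-p(t)|\le R\sup\varphi''\qquad\mbox{for all }t\le T .
\end{equation}
Moreover $0<T_*<\infty$.
\end{prop}
\begin{demo}
The first step proves (\ref{eq:loc}) and $T_*<\infty$. The other two show that
near the launch it never pays to postpone the start of a campaign.

\step1 Let $S=\sup\varphi''$. For a given strategy, $y_T-y_t$ does not depend
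on the initial state, and $\E|y_T-y_t|\le R_0:=m/\rho+\sigma m/\sqrt{2\rho}$.
Thus $V(t,\cdot)-\varphi$ is a supremum of $SR_0$-Lipschitz functions, and
$|V_y-\varphi'|\le SR_0$. From $\Psi(t,b)=0$ we get $V_y(t,b)\le p$. Since the
mean of $\Psi$ over $[b,b+k]$ is positive,
$$
p\le2V_y(t,b+k)-V_y(t,b)\le\varphi'(b)+S(2k+3R_0).
$$
This proves (\ref{eq:loc}) with $R=3R_0+\sigma^2m$. In particular
$b(t)\to+\infty$ as $t\to-\infty$, so $T_*<\infty$.

\step2 Let $\delta=T-s\le1$, $n\ge1$ and $X_t=y_t-b(T)$. The constants below
depend neither on $\delta$ nor on $n$. The function
$\Psi(T,\cdot)=\varphi'+k(T)\varphi''-1$ vanishes at $b(T)$, has derivative in
$[\gamma,C]$, and has bounded second derivative. If $\alpha$ takes only the
values $0$ and $1$, It\^o's formula gives
\begin{equation}\label{eq:gain}
J(u)-\varphi(y)=\E\int_s^T\alpha_t\,g\,G(t,y_t)\,dt,
\end{equation}
where $G=\varphi'+k\varphi''-p$ satisfies
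$\Psi(T,\cdot)-C\delta\le G\le\Psi(T,\cdot)$. For $r\le t$ we also have
$\E[G(t,y_t)\,|\,\mathcal F_r]\ge\Psi(T,y_r)-C\delta$.

Start from $y=b(T)-n\delta$ and advertise until the midpoint $t'$ of $[s,T]$.
Continue until $T$ if $X_{t'}>0$, and stop otherwise. The gain (\ref{eq:gain})
is at least
$$
C^{-1}\delta\,\E X_{t'}^+-Cn\delta^2\ge C^{-1}\delta^{3/2}-Cn\delta^2,
$$
because $X_{t'}$ is Gaussian with mean at least $-n\delta$ and variance at
least $\delta/C$. For fixed $n$ and small $\delta$ we conclude that
$\bmin(s)<b(T)-n\delta$.

\step3 Let $r=n\delta\le k(T-1)$ and $\bmin(s)<y\le b(T)-r$. Take an optimal
strategy and put $a=\E\int_s^T\alpha_t\,dt$ and $H=\E X_T^+$. Its gain
(\ref{eq:gain}) is positive, so $a>0$ and
$\E\int\alpha X^-dt\le C\,\E\int\alpha X^+dt$. As $X^+$ is a submartingale,
$\E\int\alpha|X|\,dt\le C\delta H$.

Let $f\in C^1$ vanish on $(-\infty,-r]$ and satisfy
$f''=\mathbf 1_{(-r,-r/2)}-\mathbf 1_{(-r/4,r/4)}$. Then $0\le f'\le r/2$ and
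$$
0\le\E f(X_T)=\E\int_s^T\alpha_t\,g\,(f'+kf'')(X_t)\,dt .
$$
On $(-r/4,r/4)$ we have $f'+kf''\le-k/2$, and elsewhere $f'+kf''\le C$.
Consequently
\begin{equation}\label{eq:a}
a\le C\,\E\int_s^T\alpha_t\ind{|X_t|\ge r/4}\,dt\le C\delta H/r=CH/n .
\end{equation}
Now shift the strategy and its Brownian motion $\eps$ units earlier in time.
By (\ref{eq:loss}),
$$
V(s-\eps,y)\ge\E V\big(T-\eps,\,y+e^{-\rho\eps}(y_T-y)\big)
-e^{c\eps}\,\E\int_s^T\alpha_t\,gp\,dt,
$$
with equality at $\eps=0$. Taking right derivatives at $\eps=0$ gives
$$
g(s)Q(s,y)\ge m\,\E Q(T,y_T)-\rho\,\E[\varphi'(y_T)(y_T-y)]-Ca
\ge m\gamma H-Ca .
$$
Here we used that $y$ lies in a fixed bounded set, and that $\E(y_T-y)$ and
$\E(y_T-y)^2$ lie in $[0,Ca]$. By (\ref{eq:a}), $H>0$, and we can fix $n$ so
large that $Q(s,y)>0$.

For all small $\delta$, the interval $(\bmin(s),b(T)-n\delta]$ is thus
nonempty and lies above $b(s)$. Hence $b(s)=\bmin(s)$ for all $s$ near $T$,
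which means that $T_*>0$.
\end{demo}

We call the initial data \emph{supercritical} if $T-s>T_*$ and $y>\bmin(s)$.
Such data form an open set. From now on optimal strategies are normalized so
that (\ref{eq:fb}) holds for all $t$. Their flights are the connected
components of $\{t:z_t>0\}$.

We need the equation satisfied by $\zeta=z^+$ under an optimal strategy. The
local times $\Lambda^a$ of a continuous semimartingale $z$ have a version that
is right-continuous with left limits in $a$, and
$\Lambda^0-\Lambda^{0-}=2\int\ind{z=0}\,dz$ \cite[Theorem VI.1.7]{RY}. Here
$\Lambda^a=0$ for $a<0$, because $\langle z\rangle$ does not grow on
$\{z<0\}$. Hence $\ell=\frac12\Lambda^0$ satisfies $d\ell=-\ind{z=0}\,db$. By
Proposition \ref{prop:pde}(iv), the negative variation of $b$ has a density
$\theta(t)\in[0,K]$. As $d\ell\ge0$, the positive variation does not charge
$\{z=0\}$. Tanaka's formula becomes
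\begin{equation}\label{eq:sticky}
d\zeta_t=\ind{\zeta_t>0}\,(g\,dt+\sigma g\,dw_t-db)+d\ell_t,\qquad
d\ell_t=\theta(t)\ind{z_t=0}\,dt .
\end{equation}
Fix $\mu$ with $\mu gk\ge4(m+K)$ on $[s,T]$, and let
$\Phi(z)=(1-e^{-\mu z^+})/\mu$. Since $-db\le K\,dt$, It\^o's formula and
(\ref{eq:sticky}) show that $\Phi(z_t)-\ell_t$ is a supermartingale.

\begin{thm}\label{thm:cantor}
Let $u$ be optimal.
\begin{itemize}
\item[(i)] If $y\le\bmin(s)$, then $u=0$.
\item[(ii)] If $T-s\le T_*$, then $u$ is the burst on $[s,T]$, so there is at
most one flight.
\item[(iii)] If the data are supercritical, the following holds with positive
probability, and with probability one if $y\le b(s)$. The process $\zeta$
leaves zero after visiting it, and $\ell_T>0$. The support of $d\ell$ is a
Cantor set of positive Lebesgue measure on which $u=0$, and every neighborhood
of each of its points meets infinitely many flights.
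\end{itemize}
\end{thm}
\begin{demo}
The strategies named in (i) and (ii) satisfy (\ref{eq:fb}), so both statements
follow from uniqueness in law.

For (iii), let $\tau=T\wedge\inf\{t\ge s:z_t\le0\}$ and
$A=\{\tau<T,\ y_\tau>\bmin(\tau)\}$. If $y\le b(s)$, then $\tau=s$ and
$\P(A)=1$. Suppose $y>b(s)$. Since $b$ is continuous and is not nondecreasing
on $[s,T]$, we have $b>\bmin$ on some interval $[t',t'']\subset(s,T)$ with
$t'<t''$. Until $\tau$ the state coincides with the Gaussian process
$y+\int_s^\cdot g\,(dt+\sigma\,dw)$, whose law has full support among
continuous paths starting at $y$. Hence $\P(A)\ge\P(t'\le\tau\le t'')>0$.

On $A$ the process $z$ becomes positive after $\tau$. Otherwise the state
would remain at $y_\tau$, and $z$ would be positive where $b$ attains its
minimum over $[\tau,T]$. On the other hand, from $\tau$ until $\ell$ next
increases, $\Phi(z)$ is a nonnegative supermartingale started at zero, so it
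vanishes. Thus $\ell_T>\ell_\tau$ almost surely on $A$.

Since $d\ell\le K\,dt$, its support then has positive measure and no isolated
points. It is contained in $\{z=0\}$. If $\zeta$ vanishes on an interval,
(\ref{eq:sticky}) shows that $\ell$ is constant there. So the support lies in
the boundary of the open set $\{z>0\}$ and is nowhere dense. A neighborhood of
one of its points contains infinitely many such boundary points, and must
therefore meet infinitely many flights.
\end{demo}

\begin{rmk}
Let $\varphi(x)=\gamma_0x+\eps x^2$, and suppose that the switching time
$t_*=T-(\log\gamma_0)/(\rho+c)$ of the linear problem in \cite{M} lies in
$(s,T)$. By (\ref{eq:loc}), $|b(t)-(p(t)-\gamma_0)/(2\eps)|\le R$. For fixed
$y$ and every sufficiently small $\eps>0$ we thus have $b(T)<y<b(s)$.
Advertising starts at time $t_*+O(\eps)$, but the single switch is almost
surely replaced by a Cantor set.
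\end{rmk}

\begin{rmk}
These effects are not caused by $\varphi$ being decreasing far to the left. An
optimal state that starts above $\bmin(s)$ never goes below this level. If
$R\sup\varphi''<1$, then $\varphi'(\bmin(s))>0$ by (\ref{eq:loc}). Replacing
$\varphi$ by its tangent to the left of $\bmin(s)$ gives a smaller reward that
is convex and increasing, with the same value and the same optimal strategies.
\end{rmk}

\section{Nonexistence in Brownian filtrations}\label{sec:brown}
Call a basis \emph{Brownian} if its filtration is the usual augmentation of
$\sigma(\xi,\,B_r:r\le t)$, where $B=(B^j)$ is a finite or countable family of
independent Brownian motions and $\xi$ is a random element independent of $B$.
This covers the natural filtration of $w$. It also covers a firm that observes
further Brownian signals, or that draws any amount of private randomness
before the campaign.

The next proof uses Tsirelson's method of comparing a system with a slightly
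perturbed copy \cite{T}. The idea of examining the times at which both copies
sit on the boundary is taken from Warren's treatment of sticky Brownian motion
\cite{W}. The estimates below need no regularity of $b$ beyond Proposition
\ref{prop:pde}.

\begin{thm}\label{thm:brown}
If the data are supercritical, no Brownian basis carries an optimal strategy.
For all other data, every basis carries one that is adapted to $w$.
\end{thm}
\begin{demo}
The second statement holds because the strategies in Theorem
\ref{thm:cantor}(i) and (ii) are adapted to $w$. For the first, let $u$ be
optimal on a Brownian basis. We construct a perturbed copy, show that the two
firms rarely advertise together near the threshold, and deduce that
$\E\ell_T=0$. This contradicts Theorem \ref{thm:cantor}(iii).

\step1 Let $\hat B$ be a copy of $B$ independent of $(\xi,B)$, and let
$B'=rB+\sqrt{1-r^2}\,\hat B$ with $0<r<1$. For a functional $Y$ of $(\xi,B)$,
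let $Y'$ be the same functional of $(\xi,B')$. If $Y\in L^2$, then $Y'\to Y$ in
$L^2$ as $r\to1$. Indeed, $Y\mapsto Y'$ is an isometry, and the claim is clear
for products of a bounded function of $\xi$ and a bounded continuous function
of finitely many values of $B$.

By martingale representation, $dw=\sum_jH^j\,dB^j$ with $\sum_j(H^j)^2=1$.
Hence $w$ and $w'$ are Brownian motions in the filtration of $(\xi,B,\hat B)$,
and $|d\langle w,w'\rangle|\le r\,dt$. Equation (\ref{eq:sticky}) holds for both
copies. The finite variation part of $X=\zeta-\zeta'$ is given by
$$
dA=(\alpha-\alpha')(g\,dt-db)+\theta\,(\ind{z=0}-\ind{z'=0})\,dt .
$$
Since $dt+|db|$ is a deterministic finite measure, dominated convergence gives
$$
\eta(r):=\E|X_T|+\E\int_s^T|dA|\longrightarrow0\qquad\mbox{as }r\to1 .
$$
By Tanaka's formula and $X_s=0$, each local time of $X$ has mean at most
$\eta(r)$. The occupation times formula then yields, for all $\eps>0$,
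\begin{equation}\label{eq:one}
\E\int_s^T\ind{0<\zeta_t<\eps,\ \zeta'_t=0}\,\sigma^2g^2\,dt
\le\E\int_s^T\ind{0<X_t<\eps}\,d\langle X\rangle_t\le\eps\,\eta(r).
\end{equation}

\step2 Fix $r$ and put $Z=(\zeta^2+\zeta'^2)^{1/2}$. The function
$f(a,a')=(a^2+a'^2+\eps)^{1/2}$ is convex, its gradient is bounded by one, and
its Laplacian is at least $1/f$. When $\alpha=\alpha'=1$, the diffusion matrix
of $(\zeta,\zeta')$ is at least $(1-r)\sigma^2g^2$ times the identity. Apply
It\^o's formula to $f(\zeta,\zeta')$, and discard the nonnegative second order
term at the times when $\alpha\alpha'=0$. Letting $\eps\to0$, we obtain
\begin{equation}\label{eq:both}
\E\int_s^T\ind{\zeta_t>0,\ \zeta'_t>0}\,\frac{dt}{Z_t}\le\frac{C}{1-r}<\infty .
\end{equation}

\step3 Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero, and
equal to zero on $[1,\infty)$. Put $F(a,a')=a\,\chi(a/\eps)\chi(a'/\eps)$. Then
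$0\le F\le\eps$. Its first derivatives are bounded by a constant $C_\chi$, its
second derivatives by $C_\chi/\eps$, and all vanish unless $a,a'<\eps$. We take
expectations in It\^o's formula for $F(\zeta,\zeta')$ and let $\eps\to0$ with
$r$ fixed.

The integral against $d\ell$ is
$\int\chi(\zeta'/\eps)\,d\ell\ge\int\ind{\zeta'=0}\,d\ell$, and the integral
against $d\ell'$ is zero. The other first order terms are bounded by
$$
C_\chi\int_s^T\big(\ind{0<\zeta<\eps}+\ind{0<\zeta'<\eps}\big)(g\,dt+|db|),
$$
whose mean tends to zero. On $\{\zeta>0,\zeta'>0\}$ the second order integrand
is bounded by $C\ind{Z<2\eps}/Z$, so its contribution tends to zero by
(\ref{eq:both}). On $\{\zeta=0\}$ it vanishes, because $F(0,\cdot)=0$. On
$\{\zeta>0,\zeta'=0\}$ its contribution is at most $C_\chi\eta(r)$ in absolute
value, by (\ref{eq:one}). We conclude that
$$
\int_s^T\theta(t)\,\P(z_t=0,\ z'_t\le0)\,dt
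=\E\int_s^T\ind{\zeta'_t=0}\,d\ell_t\le C_\chi\,\eta(r).
$$
As $r\to1$, the right side tends to zero and the left side tends to
$\int_s^T\theta(t)\P(z_t=0)\,dt=\E\ell_T$. Hence $\E\ell_T=0$.
\end{demo}

In particular, near optimality cannot be improved to optimality in Theorem 1
of \cite{M}, even for linear dynamics, linear cost and quadratic reward. The
rule (\ref{eq:fb}) still makes sense as a response to observed goodwill. What
fails is that the resulting goodwill is a nonanticipating function of Brownian
noise.

\section{Advertising with a limited number of flights}\label{sec:N}
Since no firm can buy infinitely many flights, we now estimate the price of a
finite schedule. If $\alpha$ has right-continuous paths of finite variation,
let $\nu(u)$ be $\alpha_s$ plus the positive variation of $\alpha$ on $[s,T]$.
For other strategies let $\nu(u)=\infty$. When $u$ takes only the values $0$
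and $m$, $\nu(u)$ is the number of flights. The wider definition lets the lower
bound cover gradual changes of intensity as well.

\begin{thm}\label{thm:N}
For supercritical data $(s,y)$ there is a constant $C$ such that the following
hold for every integer $N\ge1$, on every basis.
\begin{itemize}
\item[(i)] There is a strategy adapted to $w$, with values in $\{0,m\}$ and at
most $N$ flights, such that $V(s,y)-J(u)\le CN^{-2}$.
\item[(ii)] Every strategy with $\E\,\nu(u)\le N$ satisfies
$V(s,y)-J(u)\ge C^{-1}N^{-2}$.
\end{itemize}
\end{thm}
\begin{demo}
Steps 1 and 2 prove (i). They start from a nearly optimal strategy and apply
the classical device of unbiased rounding to its accumulated idle time, so
that the first order errors cancel. Steps 3 and 4 prove (ii), by showing that
a better rate would make the threshold absorbing in the limit.

\step1 We may assume $N\ge3$. Let $\delta=(T-s)/(N-1)$, and take a grid
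$t_i=s+i\eta$ with $\eta\le\delta^2$ and $t_n=T-\delta$. The \emph{reference
strategy} consists of the bursts on the intervals $[t_i,t_{i+1}]$, $i<n$. Put
$W^i=w_{t_i+\cdot}-w_{t_i}$ and
$\Xi^i_r=\int_0^re^{\rho r'}(dr'+\sigma\,dW^i_{r'})$. The states $Y_i=y_{t_i}$
and the durations $d_i$ of advertising are determined by $Y_0=y$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
d_i&=\eta\wedge\inf\{r\in[0,\eta]:Y_i+g(t_i)\Xi^i_r\le b(t_i+r)\},\\
Y_{i+1}&=Y_i+g(t_i)\Xi^i_{d_i}.
\end{aligned}
\end{equation}
Burst $i$ costs $\pi_i=g(t_i)p(t_i)\int_0^{d_i}e^{-cr}dr$. By (\ref{eq:loss})
and (\ref{eq:burst}),
\begin{equation}\label{eq:ref}
\E\Big[V(t_n,Y_n)-\sum_{i<n}\pi_i\Big]\ge V(s,y)-C\delta^2 .
\end{equation}

The idle time accumulated before $t_i$ is $\vartheta_i=i\eta-\sum_{j<i}d_j$,
which is nondecreasing in $i$. For $a\in[0,1)$ set
$$
\vartheta^a_i=\delta\lfloor\vartheta_i/\delta+a\rfloor,\qquad
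e_i=\vartheta^a_i-\vartheta_i .
$$
Then $e_0=0$, $|e_i|<\delta$ and $\int_0^1e_i\,da=0$. The strategy $u^a$
advertises at rate $m$ on the intervals $[\tau_i,\tau_i+d_i)$, $i<n$, where
$\tau_i=t_i+e_i$. For this strategy the quantities $d_i$, $Y_i$ and $e_i$ are
computed by the same formulas, but with $W^i=w_{\tau_i+\cdot}-w_{\tau_i}$.
Since
\begin{equation}\label{eq:join}
\tau_{i+1}=\tau_i+d_i+(\vartheta^a_{i+1}-\vartheta^a_i),
\end{equation}
each $\tau_{i+1}$ is no earlier than $\tau_i+d_i$ and is known at that time.
So the $\tau_i$ are stopping times of $w$. By the strong Markov property, the
sequence $(d_i,Y_{i+1})_{i<n}$ has the same law as for the reference strategy.
We complete $u^a$ by the burst on $[\tau_n,T]$, an interval of length less
than $2\delta$.

By (\ref{eq:join}), consecutive intervals with the same $\vartheta^a_i$ join
into one flight. The ratio $\vartheta^a_i/\delta$ takes values in
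$\{0,\dots,N-2\}$. Counting the last burst, $u^a$ has at most $N$ flights.

\step2 Under $u^a$, the cost incurred before $\tau_n$ is
$\sum_ie^{-ce_i}\pi_i$, and the state at $\tau_n$ is $Y_n+Z^a$, where
$$
Z^a=\sum_{i<n}(e^{\rho e_i}-1)(Y_{i+1}-Y_i).
$$
By (\ref{eq:loss}) and (\ref{eq:burst}), the last burst loses at most
$C\delta^2$, so
\begin{equation}\label{eq:ua}
J(u^a)\ge\E\Big[V(t_n+e_n,Y_n+Z^a)-\sum_{i<n}e^{-ce_i}\pi_i\Big]-C\delta^2 .
\end{equation}
By the equality in law, we may evaluate the right side for all $a$ with the
variables of the reference strategy. Then $e_i$ is
$\mathcal F_{t_i}$-measurable, so $Z^a$ is the integral against $dy_t$ of a
predictable process. This process is bounded by $C\delta$, and its average
over $a$ is bounded by $C\delta^2$. Hence
$$
\|Z^a\|_{L^2}\le C\delta,\qquad
\Big\|\int_0^1Z^a\,da\Big\|_{L^2}\le C\delta^2 .
$$
Similarly $\int_0^1e^{-ce_i}da\le1+C\delta^2$, while $\sum_i\pi_i\le C$.

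By Proposition \ref{prop:pde}(i) and (ii), the function
$t\mapsto\partial_tV(t,y)+C(1+|y|)t$ is nondecreasing. Combining this with
convexity in $y$ and with (\ref{eq:lip}), we get
$$
V(t+e,y+Z)\ge(V+e\,\partial_tV+ZV_y)(t,y)-C(1+|y|)(e^2+|eZ|)
$$
for all $y,Z\in\R$ and $t,t+e\in[s,T]$. Insert this in (\ref{eq:ua}) at the
point $(t_n,Y_n)$, average over $a$, and use (\ref{eq:ref}). The result is that
the right side of (\ref{eq:ua}) has average at least $V(s,y)-C\delta^2$. Some
deterministic $a$ therefore satisfies (i).

\step3 Let $0<\eps\le1$, and let $\chi$ be smooth and nondecreasing, equal to
$0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\mu$ and $\Phi$ as in
section \ref{sec:crit}, put
$\Phi_\eps(x)=\int_0^x\chi(r/\eps)e^{-\mu r}dr$. Then
$$
|\Phi_\eps-\Phi|\le\eps,\qquad 0\le\Phi_\eps'\le1,\qquad
\Phi_\eps''\le-\mu\Phi'_\eps+C\eps^{-1}\mathbf 1_{(0,\eps)} .
$$
Given a strategy with $\E\,\nu(u)<\infty$, let $X_t=z_t-\eps+3\eps\alpha_t$.
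In It\^o's formula for $\Phi_\eps(X)$, the changes of $\alpha$, jumps included,
contribute at most $3\eps\nu(u)$. Since $-db\le K\,dt$ and $\mu gk\ge4(m+K)$,
the remaining drift is at most $\Gamma_t\,dt$, where
$$
\Gamma=(m+K)\ind{X>0,\ \alpha<1/2}+C\eps^{-1}\alpha^2\ind{0<X<\eps}.
$$
Where the first term is nonzero, either $\alpha\le1/6$, and then $z>\eps/2$, or
$\alpha(1-\alpha)\ge1/12$. Where the second is nonzero, either $\alpha\ge5/6$,
and then $z<-\eps/2$, or $\alpha^2\le5\alpha(1-\alpha)$. In all cases
(\ref{eq:lam}) gives $\Gamma\le C\eps^{-2}\lambda$.

Let $t<t'$, and let $G$ be a continuous $[0,1]$-valued functional of the state
up to time $t$. Since $|\Phi_\eps(X)-\Phi(z)|\le3\eps$, we obtain
\begin{equation}\label{eq:super}
\E\big[G\,(\Phi(z_{t'})-\Phi(z_t))\big]
\le6\eps+3\eps\,\E\,\nu(u)+C\eps^{-2}\big(V(s,y)-J(u)\big).
\end{equation}

\step4 If (ii) fails for every $C$, there are integers $N_j\ge1$ and strategies
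$u^j$ with $\E\,\nu(u^j)\le N_j$ and $V(s,y)-J(u^j)\le j^{-3}N_j^{-2}$. With
$\eps=1/(jN_j)$, the right side of (\ref{eq:super}) tends to zero. By Theorem
\ref{thm:opt}(ii), the states converge in law to the optimal state. For the
latter, $\Phi(z_t)$ is therefore a nonnegative continuous supermartingale in
the natural filtration of the state. It must stay at zero once it gets there,
contrary to Theorem \ref{thm:cantor}(iii).
\end{demo}

\begin{rmk}
Suppose that each flight carries a set-up cost $\kappa$, so that the firm
maximizes $J(u)-\kappa\,\E\,\nu(u)$. For supercritical data and small $\kappa$,
minimizing $N^{-2}+\kappa N$ in both parts of Theorem \ref{thm:N} shows that
the value falls by an amount between $C^{-1}\kappa^{2/3}$ and $C\kappa^{2/3}$.
For all other data it falls by at most $\kappa$, by Theorem \ref{thm:cantor}.
The critical horizon is thus visible even to a firm that considers only finite
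schedules.
\end{rmk}

\section{Further problems}
Theorem \ref{thm:N} gives the order of the loss but not a limiting constant.
Finding one seems to require differentiability of $b$ and a second order
expansion of $\Psi$ at the threshold. We have also not shown that $b$ decreases
on the whole of $(-\infty,T-T_*]$, although none of our results needs this.

Two changes to the model appear worth studying. With the word-of-mouth noise
$\sigma_1|x_t|$ of (\ref{eq:M}), the translation invariance behind Proposition
\ref{prop:pde} is lost, and a single threshold may no longer suffice. With a
budget that must be respected on every path, the threshold would depend on the
unspent funds, and one may ask whether a tight budget lengthens the critical
horizon.

\end{document}
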